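# A doubly exponential worst case for Mladineo's cone intersection procedure

Claude

*Autonomous unpublished manuscript*

Mladineo's method for maximizing a Lipschitz function samples the highest point of an envelope of cones. The procedure printed for carrying this out keeps a list of cone intersections and never tests an old entry against a new cone. We determine the cost of this omission in the plane. On the unit square, with cone slope $K$, tolerance $\varepsilon$, exact arithmetic and a start at a corner or the centre, the worst-case number of evaluations is $2^{2^{\Theta((K/\varepsilon)^2)}}$. A grid needs only $O((K/\varepsilon)^2)$. The lower bound is attained by polynomials whose gradient has norm at most $3K/4$, however ties are broken. The upper bound has a counterpart in every dimension.

*Key words:* Global maximum, Lipschitz function, worst-case complexity.

## 1. Introduction

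Let $f$ be a function on a box in $R^N$ whose slope is less than a known constant $K$. Each evaluation of $f$ gives a cone lying above its graph. The rule of Pijavskii [9] and Shubert [11], which Mladineo [7] developed for several variables, evaluates $f$ next where the lower envelope of these cones is highest.

Section 3 of [7] turns the rule into a procedure that maintains a list of cone intersections. Each step adds those intersections of the new cone which lie on the envelope, and takes the highest entry of the list as the next sample. Older entries are not compared with the new cone. For $N=1$ no comparison is needed, since a new cone buries only the peak at which it was placed. For $N\ge2$ it can bury other entries. These stay on the list, are evaluated in their turn, and make entries of their own.

We show that the resulting waste can be doubly exponential, and no worse. On the unit square, with a start at a corner or the centre, the best value found in $J$ evaluations can fall short of the maximum by order $K/\sqrt{\log\log J}$, whereas a grid guarantees order $K/\sqrt J$. In [7] the worst case of the method is described as a grid search, and a minimax property is asserted in Theorem 4.2. Neither statement extends to the printed procedure, even within a polynomial factor. Our lower bound does not apply to the rule itself, or to implementations that discard buried entries.

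Earlier analyses concern the rule. Hansen, Jaumard and Lu [4] compare it with the best possible sampling for $N=1$. Mladineo [8] studies its rate of convergence, and [1, 2] bound its number of evaluations by packing numbers. Jaumard, Herrmann and Ribault [5] reduce the number of intersections computed per step. We know of no earlier bound on the cost of keeping buried entries.

Two ingredients of our example are known. One is the grid pattern of farthest-point sampling on a square [10, Theorem 3.3]. The other is the quadratic number of vertices that can be created when sites in convex position are inserted into a Voronoi diagram in order, an effect which the random order of [3] avoids. We make the procedure feed the output of one such quadratic step into the next, about $(K/\varepsilon)^2$ times.

Section 2 defines the procedure and gives the upper bound. Section 3 contains two facts about cones, and Section 4 the construction. The main theorem is proved in Section 5, and Section 6 gives some numbers and the limits of the result.

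## 2. The list procedure

Let $I^N$ be a box and $\phi=\max_{I^N}f$. Given samples $x_0,\dots,x_j$, put
$$F_j(x)=\min_{i\le j}\{f(x_i)+K\|x-x_i\|\},\qquad \phi_j=\max_{i\le j}f(x_i).$$
The graph of the $i$th term is the *cone* $C_i$, with *site* $x_i$. The graph of $F_j$ over $I^N$ is the *surface* at step $j$.

Choose $N$ objects from among the earlier cones and the facets of the box. Each gives a linear equation in $(x,z)$. For a cone $C_i$, this is the difference between the equations $(z-f(x_i))^2=K^2\|x-x_i\|^2$ and $(z-f(x_j))^2=K^2\|x-x_j\|^2$. Suppose that the $N$ equations define a line which meets the latter double cone in at most two points. Such a point is a *vertex made at step $j$* if it lies on $C_j$, on the chosen cones and on the surface. It is *principal* if the line is not horizontal and contains no higher point of the double cone.

The *list procedure* starts with a point $x_0$ and an empty set $P$ of *entries*. Step $j$ is as follows.

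1. Evaluate $f(x_j)$. Add to $P$ all principal vertices made at step $j$, and any of the other vertices made at that step.
2. Select an entry $(x,z)$ of greatest height $z$, breaking ties in any way. If $P$ is empty or $z-\phi_j<\varepsilon$, stop. Otherwise delete the entry and put $x_{j+1}=x$.

A *run* is any sequence of choices allowed by these rules. We say that $x$ *carries* the entry $(x,z)$.

The procedure of [7] stores the principal vertices. It lowers the selected entry to the height $f(x)$ instead of deleting it, which has the same effect, since an entry of height at most $\phi_j$ is never evaluated. It also makes one last evaluation on stopping, which we do not count. We allow the other vertices so that the results do not depend on how roots are chosen.

Let $\nu$ be the largest number of points of $I^N$ with mutual distances at least $\varepsilon/K$.

**Theorem 2.1.** *For $N\ge2$, every run stops after at most $(2N)^{(N+1)^\nu}$ evaluations. If selected entries with $z>F_j(x)$ are discarded without evaluation, every run stops after at most $\nu$ evaluations.*

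**Proof.** Suppose that $x_j$ comes from an entry $(x_j,z)$ inserted at step $s$. For $i\le s$,
$$f(x_i)+\varepsilon\le z=F_s(x_j)\le f(x_i)+K\|x_j-x_i\|,$$
so $\|x_j-x_i\|\ge\varepsilon/K$. If buried entries are discarded, the same holds for every $i<j$. This is the usual packing argument, and it proves the second assertion.

For the first, put $j_0=0$. Let $j_{r+1}$ be the least $j$ such that $x_j$ comes from an entry inserted at step $j_r$ or later. If there is none, let $j_{r+1}$ be the total number of evaluations and end the sequence. The samples $x_{j_0},x_{j_1},\dots$ are at least $\varepsilon/K$ apart, so the sequence ends by $j_\nu$.

Step $s$ makes at most $2\binom{s+2N}{N}$ vertices. The samples $x_j$ with $1\le j<j_{r+1}$ come from distinct insertions before step $j_r$. Hence
$$j_{r+1}\le 1+2\binom{j_r+2N}{N+1},\qquad\text{so}\qquad j_{r+1}+2N\le (j_r+2N)^{N+1}.$$
The bound follows by induction. ∎

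## 3. Cones through a common point

In this section and the next, $N=2$ and $K=1$.

**Proposition 3.1.** *Let $(x,z)$ lie on three cones with non-collinear sites $p_1,p_2,p_3$, and on the surface when the last of them is added. It is a principal vertex if either*

(a) *the affine function $\ell$ with $\ell(p_i)=f(p_i)$ has slope less than 1, or*

(b) *one site is interior to the triangle formed by $x$ and the other two.*

**Proof.** Put $\xi=\nabla\ell$ and $d=z-\ell$. Then $d(p_i)=\|x-p_i\|$ and $d(x)=\|x-p_i\|-\langle\xi,x-p_i\rangle$. For each $i$,
$$\|x+s\xi-p_i\|^2-(z+s-f(p_i))^2=s^2(\|\xi\|^2-1)-2s\,d(x).$$
The two linear equations are independent, so they define the line $(x+s\xi,z+s)$, which is not horizontal. Its second intersection with the double cone has $s=2d(x)/(\|\xi\|^2-1)$. We show that this is negative.

In case (a), $d(x)>0$ and $\|\xi\|<1$. In case (b), write $p_2=\mu_0x+\mu_1p_1+\mu_3p_3$ with positive weights of sum 1. The strict triangle inequality gives $d(p_2)<\mu_1d(p_1)+\mu_3d(p_3)$. As $d$ is affine, $d(x)<0$, and this forces $\|\xi\|>1$. ∎

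Now fix a point $(a,h)$ and finitely many sites $q_\alpha\ne a$ whose unit vectors $u_\alpha=(a-q_\alpha)/\|a-q_\alpha\|$ are distinct. Consider the cones
$$z=h-t_\alpha+\|x-q_\alpha\|-\|a-q_\alpha\|,$$
which pass at *depths* $t_\alpha\ge0$ under $(a,h)$.

**Proposition 3.2.** *Let $W$ be a sufficiently small disc about $a$. If the depths are small enough, any three of the cones have exactly one common point over $W$.*

*Suppose that $t_i\le\lambda$ and $t_\alpha,t_\beta\le\lambda t_i$. As $\lambda\to0$, the common point of cones $i,\alpha,\beta$ is*
$$\bigl(a+t_i(v+O(\lambda)),\ h+t_i(\langle u_\alpha,v\rangle+O(\lambda))\bigr),\qquad v=\frac{-2w}{\|u_i-u_\alpha\|\,\|u_i-u_\beta\|},\tag{1}$$
*where $w$ is the midpoint of the arc of the unit circle that joins $u_\alpha$ to $u_\beta$ and avoids $u_i$.*

*If $t_i>0$ and a fourth cone has depth $t_\gamma\le\lambda t_i$, then for small $\lambda$ the point is strictly above that cone when $u_\gamma$ lies in the arc, and strictly below it otherwise.*

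**Proof.** Subtracting the equations of cones $\alpha$ and $\beta$ from that of cone $i$ gives a system whose Jacobian at $a$ has rows $u_i-u_\alpha$ and $u_i-u_\beta$. These are independent, because three points of a circle are not collinear. The inverse function theorem gives uniqueness and the expansion in (1), with $v$ determined by
$$\langle u_i-u_\alpha,v\rangle=\langle u_i-u_\beta,v\rangle=1.\tag{2}$$

Let $\delta$ be half the length of the arc, and let $\psi>\delta$ be the angle between $u_i$ and $w$. Then $v=-w/(\cos\delta-\cos\psi)$ solves (2), and
$$\cos\delta-\cos\psi=2\sin\tfrac{\psi+\delta}2\sin\tfrac{\psi-\delta}2=\tfrac12\|u_i-u_\alpha\|\,\|u_i-u_\beta\|.$$

Finally, the height of cone $\gamma$ above the common point is $t_i(\langle u_\gamma-u_\alpha,v\rangle+O(\lambda))$. The inner product is a positive multiple of $\cos\delta-\langle u_\gamma,w\rangle$, which is negative inside the arc and positive outside it. ∎

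## 4. A chain of peaks

We arrange a long chain of peaks with decreasing heights. Near each peak the list will hold many entries, all of which are evaluated although the first evaluation buries the rest. Their cones will pass just under the next peak, each deeper than the last, and so make the entries there.

Let $n\ge32$ be a power of two, let the square be $[0,2n]^2$, and take $\varepsilon=0.6$. Let $G$ be the set of points of the square with even coordinates. It divides the square into $n^2$ *cells* of side 2. By *centres* and *midpoints* we mean the centres of the cells and the midpoints of their sides. Put $f=0$ on $G$.

**Proposition 4.1.** *A run that starts at a corner or at the centre of the square first evaluates exactly the points of $G$. The entries of positive height are then all the centres, at height $\sqrt2$, and some midpoints, at height 1.*

**Proof.** While all values are 0, the vertices made by a new site are the corners of its Voronoi region in the square, at their distance from the site. The lines of Section 2 are vertical, so all these vertices are principal.

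We claim that for $\sigma=2n,n,\dots,2$ there is a moment when the samples form the grid of spacing $\sigma$, and the positive entries are all its centres, at height $\sigma/\sqrt2$, and some of its midpoints, at height $\sigma/2$. From a corner, the run evaluates the opposite corner and then the other two, which gives the claim for $\sigma=2n$.

Given the claim for $\sigma>2$, the centres are evaluated next. The region of each is the diamond spanned by the four nearest midpoints, so all midpoints enter the list at height $\sigma/2$. These are evaluated next. The region of each is the axis-parallel square of side $\sigma/2$ about it, cut by the boundary if necessary. Its corners are centres or boundary midpoints of the grid of spacing $\sigma/2$, at the required heights, and every such centre occurs.

From the centre of the square, the run evaluates the four corners and then joins this induction at the midpoints. ∎

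Starting in the lower left cell, move up, down, left and right according to the word
$$(UR)^4\,\bigl[(URDR)^{n/2-3}\,URUL\,(ULDL)^{n/2-3}\,ULUR\bigr]^{n/4-2}.$$
Number the columns and rows from 1. The prefix ends in cell $(5,5)$. Each bracket leads from $(5,y)$ to $(5,y+4)$ within columns $4,\dots,n$, sweeping two rows to the right and two to the left. The path stays in the square, visits no cell twice and turns at every move.

Let its cells be $Q_1,\dots,Q_{T+1}$, with centres $c_1,\dots,c_{T+1}$. The midpoint $e_k$ between $Q_k$ and $Q_{k+1}$ is the $k$th *gate*. Consecutive gates are $\sqrt2$ apart. Other pairs of gates lie on no common cell, so they are at least 2 apart.

For $1<k<T$, gate $k$ is *straight* if moves $k-1$ and $k+1$ are equal, and a *bend* if they are opposite. Gates $2,\dots,9$ are straight. Two consecutive bends would close a cycle, so every bend follows a straight gate. Every horizontal move in a block $URDR$ or $ULDL$ is a bend, so the number of bends is at least
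$$4(n/2-3)(n/4-2)\ge n^2/4.\tag{3}$$

Let $\rho>0$ be a small absolute constant. The constants implied by $O(\rho)$ are absolute, and $\rho$ is small enough for the finitely many strict numerical inequalities below. A *disc* is now the closed disc of radius $\rho$ about a midpoint, and $D_k$ is the disc about $e_k$.

Choose $\rho/4\ge\tau_1>\dots>\tau_T>0$. Put $f(c_k)=\tau_k$ for $k\le T$, and $f=0$ at the other centres. Let $F^*$ be the envelope of the cones of $G$ and of all the centres, and put
$$h_k=\tfrac12\bigl(1+\tau_k+(1+\tau_k)^{-1}\bigr),\qquad\text{so that}\qquad h_1>\dots>h_T>1.$$

**Proposition 4.2.** *After $G$, every run evaluates all the centres. From then on, every entry $(x,z)$ with $z>1$ satisfies $z\le F^*(x)$ and lies over a disc.*

*On $D_k$ the maximum of $F^*$ is $h_k$, attained at a single point $a_k$. The point $(a_k,h_k)$ enters the list when $c_k$ is evaluated. Of the cones defining $F^*$, exactly three pass through it: those of $c_k$ and of the two points of $G$ nearest to $e_k$.*

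**Proof.** Outside the diamond of a centre, its cone lies above the envelope of $G$. Take a cell $[-1,1]^2$ whose centre has value $\tau$, and put $r=\|x\|$ and $s=|x^1|+|x^2|$. On this cell,
$$F^*(x)=\min\bigl\{\tau+r,\ \sqrt{r^2-2s+2}\bigr\},\qquad s\ge\max\{r,r^2\}.$$

If $F^*(x)>1$, then $1-\tau<r\le s<1$. Hence $2|x^1x^2|=s^2-r^2<2\tau$, and $x$ is within $4\tau\le\rho$ of a midpoint. Moreover $F^*(x)\le\min\{\tau+r,\sqrt{1+(1-r)^2}\}$. For $\tau=\tau_k$ the right side has maximum $h_k$, where its two terms agree. The function $F^*$ attains this value only at the four points of the axes with $r=h_k-\tau_k$.

The disc $D_k$ contains one of these points, $a_k$. It lies in $Q_k\cup Q_{k+1}$, and $F^*<h_k$ on $Q_{k+1}$. The three cones through $(a_k,h_k)$ are as stated, and Proposition 3.1(a) applies with slope $\tau_k$.

A vertex made by a centre lies over its diamond, and so on the graph of $F^*$. Its height is less than $\sqrt2$, so all centres are evaluated before any such vertex. Later surfaces lie on or below the graph of $F^*$. ∎

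Put $f=0$ on the discs that are not about gates. On $D_1,\dots,D_{T-1}$ we shall define $f$ so that
$$f\text{ is }0.74\text{-Lipschitz on }D_k,\qquad f=1-\sqrt2+O(\rho)\text{ on }D_k.\tag{4}$$
The points of $G$, the centres and the discs are at least $1-2\rho$ apart, and the values on them differ by at most $\sqrt2-1+O(\rho)$. Thus $f$ is $0.74$-Lipschitz wherever we define it, and extends to the square with the same constant [6].

While $(a_k,h_k)$ is on the list, the run cannot stop and selects only entries of height at least $h_k$. All other entries over $D_k\cup\dots\cup D_T$ are lower. By Theorem 2.1, every run therefore selects $(a_k,h_k)$, and does so before any other entry over these discs. Call this moment *time $k$*; the selected entry still counts as being on the list then.

The run up to time $k$ does not depend on the values of $f$ on $D_k,\dots,D_T$. Runs have bounded length and finitely many choices at each step, so there are finitely many runs up to time $k$. We shall use two consequences of (4).

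(i) A cone with its site in a disc other than $D_{k-1},D_k,D_{k+1}$ is higher than $1.3$ over $D_k$.

(ii) A cone with its site in $D_k$ is lower than 1 over $D_k$. Thus no entry higher than 1 is made over $D_k$ after time $k$.

For a straight gate $k$, let $b$ be the common endpoint of the sides containing $e_k$ and $e_{k+1}$. Let $\Gamma_k$ be the part in $D_k$ of the hyperbola $\|x-b\|-\|x-c_k\|=\tau_k$, over which the cones of $b$ and $c_k$ meet. Define
$$m_1=1,\qquad m_k=\begin{cases}m_{k-1}+1&\text{if gate }k\text{ is straight},\\[2pt] 1+\tfrac12(m_{k-1}-1)(m_{k-1}-2)&\text{if it is a bend}.\end{cases}\tag{5}$$

**Proposition 4.3.** *One can define $f$ on $D_1,\dots,D_{T-1}$, subject to (4), so that for each $k<T$ there are a level $g_k\in(h_{k+1},h_k)$ and a set $A_k$ of $m_k$ points of $D_k$ with the following properties at time $k$ of every run.*

(a) *Each point of $A_k$ carries exactly one entry above $g_k$. The heights of these entries are distinct and do not depend on the run.*

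(b) *If $p\in A_k$ and another point $q\in D_k$ carries an entry above $g_k$, then the angle between $q-p$ and $a_{k+1}-p$ exceeds $44^\circ$.*

(c) *If gate $k$ is straight, the points of $A_k$, taken by decreasing height, lie in order along $\Gamma_k$.*

**Proof.** Take $A_1=\{a_1\}$, and take $g_1<h_1$ above $h_2$ and above all other entries that can lie over $D_1$ at time 1.

Suppose that the properties hold for some $k\le T-2$. We define $f$ on $D_k$ and establish them for $k+1$. At the end we put $f=1-\sqrt2$ on $D_{T-1}$.

*The values on $D_k$.* Write $a=a_{k+1}$, $h=h_{k+1}$ and $m=m_k$. List $A_k$ as $p_1,\dots,p_m$ by decreasing height. Since $g_k>h$, these points are first evaluated in this order, all before time $k+1$. Let $E$ be the finite set of points of $D_k$ that carry an entry higher than 1 at time $k$ in some run. By (ii), every point of $D_k$ evaluated before time $k+1$ is in $E$.

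For $\theta\in(0.72,0.74)$ and small $\lambda\in(0,\rho)$, put $t_i=\lambda^{m+1-i}$ and
$$f(x)=\min_{i\le m}\{h-\|a-p_i\|-t_i+\theta\|x-p_i\|\},\qquad x\in D_k.$$
This satisfies (4). As $\lambda\to0$, the height over $a$ of the cone with site $q\in E$ tends to $h+H(q)$, where
$$H(q)=\min_{i\le m}\{\theta\|q-p_i\|+\|a-q\|-\|a-p_i\|\}.$$

If $q\ne p_i$ carries an entry above $g_k$, then (b) and $\cos44^\circ<0.72$ give
$$\|a-q\|>\|a-p_i\|-0.72\,\|q-p_i\|,$$
so the $i$th term of $H(q)$ is positive. This has two consequences. First, for small $\lambda$ the cone of $p_i$ passes under $(a,h)$ at depth exactly $t_i$. Second, $H(q)>0$ for every $q\in E\setminus A_k$ that can carry an entry above $g_k$.

For each $q\in E\setminus A_k$, the number $H(q)$ increases strictly with $\theta$. Fix $\theta$ so that none of these numbers is zero. Call $q$ *low* if $H(q)<0$. A low point can be evaluated only after all of $A_k$.

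*The highest entries over $D_{k+1}$.* The *main cones* are the three old cones through $(a,h)$, of depth 0, followed by those of $p_1,\dots,p_m$. By an isometry assume that
$$e_{k+1}=(0,0),\qquad c:=c_{k+1}=(0,1),\qquad e_k=(1,1).$$
The old sites are $c$ and $b_\pm=(\pm1,0)$. Up to $O(\rho)$, the unit vectors of Proposition 3.2 have argument $0^\circ$ for $b_-$, $180^\circ$ for $b_+$, $225^\circ$ for each $p_i$, and $270^\circ$ for $c$. The vectors $u_i$ of the $p_i$ are distinct by (b).

Choose a small neighbourhood $W\subset D_{k+1}$ of $a$ as in Proposition 3.2, and then $g_{k+1}\in(h_{k+2},h)$ close to $h$, so that the following hold for all small $\lambda$:

- the cones of low points are below $g_{k+1}$ over $W$;
- all other cones that can be present before time $k+1$, except the main ones, are above $h$ over $W$;
- $F^*<g_{k+1}$ on $D_{k+1}\setminus W$.

This is possible by the choice of $\theta$, by (i) and by Proposition 4.2.

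Consider an entry over $D_{k+1}$ that is above $g_{k+1}$ at time $k+1$. It lies over $W$ and has height at most $h$. It was on the surface when it was made, so no low cone was present then, and it is the common point of three main cones. If all three are old, it is $(a,h)$.

Otherwise let $p_i$ be the latest of the three sites. The entry is not above any earlier main cone. By Proposition 3.2 it is the point (1) for a pair of earlier main cones whose arc contains neither $u_i$ nor another earlier unit vector. Call such a point a *candidate of index $i$*.

Conversely, a candidate of index $i$ lies on the surface when $p_i$ is first evaluated. Indeed, it is on or below the earlier main cones, hence no higher than $h$, and no low cone is yet present. For small $\lambda$ it is above $g_{k+1}$. If it is principal, it is still on the list at time $k+1$.

By (1), the candidates are of four types. Arguments are given up to $O(\rho)$, and $\asymp$ means equality within absolute constant factors.

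| Type | Earlier sites | Argument of $v$ | Length of $v$ |
|---|---|---|---|
| I | $b_-,\ b_+$ | $270^\circ$ | $\sqrt2+O(\rho)$ |
| II | $b_-,\ c$ | $135^\circ$ | $\sqrt2+O(\rho)$ |
| III | $p_\alpha$, and $b_+$ or $c$ | $22.5^\circ$ or $67.5^\circ$ | $\asymp1/\lVert u_i-u_\alpha\rVert$ |
| IV | $p_\alpha,\ p_\beta$ | $45^\circ$ | $2/(\lVert u_i-u_\alpha\rVert\,\lVert u_i-u_\beta\rVert)$ |

Each index has one candidate of type II. Since $\|u_i-u_\alpha\|=O(\rho)$, the vectors of types III and IV have length at least a constant times $1/\rho$.

We identify candidates with their projections to the plane, and count $a$ as a candidate of index 0. Let $p$ and $q$ be different candidates, with indices $i,i'$ and vectors $v,v'$. As $\lambda\to0$, the direction of $q-p$ tends to that of
$$v'\ \text{ if } i'>i,\qquad -v\ \text{ if } i'<i,\qquad v'-v\ \text{ if } i'=i.\tag{6}$$
In the last case $v'\ne v$, because different arcs have different midpoints. In particular, different candidates have different positions for small $\lambda$.

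*Gate $k+1$ is straight.* Here $e_{k+2}=(-1,-1)$, so $a_{k+2}-p$ has argument $225^\circ+O(\rho)$ for $p\in D_{k+1}$. Let $A_{k+1}$ consist of $a$ and the $m$ candidates of type II.

The affine function interpolating $f$ at $b_-,c,p_i$ has slope $2-\sqrt2+O(\rho)$, so these candidates are principal by Proposition 3.1(a). They lie on $\Gamma_{k+1}$. The $i$th is at $a+t_i((-1,1)+O(\rho)+O(\lambda))$ and has height $h-t_i(1+O(\rho)+O(\lambda))$. This proves (a) and (c).

For (b), apply (6) with $p\in A_{k+1}$. The vector $v'$ has one of the arguments in the table, and $-v$ has argument $315^\circ$. If $i'=i$ and $q$ has type I, then $v'-v=(1,-1-\sqrt2)+O(\rho)$, of argument $292.5^\circ$. If $i'=i$ and $q$ has type III or IV, then $v'-v$ has the argument of $v'$, up to $O(\rho)$. All these differ from $225^\circ$ by at least $45^\circ-O(\rho)$, so (b) holds for small $\lambda$.

*Gate $k+1$ is a bend.* Here $e_{k+2}=(1,-1)$, so $a_{k+2}-p$ has argument $315^\circ+O(\rho)$.

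Gate $k$ is straight, so $p_1,\dots,p_m$ lie in order on $\Gamma_k$. Since $\tau_k>0$, this arc is on the boundary of a strictly convex region containing $c_k$. Its outward normal points from $e_k$ towards $e_{k+1}$, up to $O(\rho)$. Seen from any $x\in D_{k+1}$, the $p_i$ therefore appear in monotone angular order, and the middle one of any three is interior to the triangle formed by $x$ and the other two.

It follows that the candidates of type IV and index $i$ come from the pairs $p_\alpha,p_{\alpha+1}$ with $1\le\alpha\le i-2$. They are principal by Proposition 3.1(b). The only candidate of type III and index $i\ge2$ has $\alpha=1$. Let $A_{k+1}$ consist of $a$ and all candidates of type IV. It has $1+\frac12(m-1)(m-2)$ points.

Fix $i$, and take orthonormal coordinates in which $u_i=(1,0)$ and $u_\alpha=(\cos\omega_\alpha,\sin\omega_\alpha)$, with $\omega_1>\dots>\omega_{i-1}>0$. The numbers $\kappa_\alpha=\cot(\omega_\alpha/2)$ increase with $\alpha$, and $1/\kappa_\alpha=O(\rho)$. The equations (2) take the form $v^1-\kappa v^2=(1+\kappa^2)/2$. Hence the pair $p_\alpha,p_{\alpha+1}$ has vector
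$$v_\alpha=\tfrac12\,(1-\kappa_\alpha\kappa_{\alpha+1},\ -\kappa_\alpha-\kappa_{\alpha+1}),$$
and
$$v_\alpha-v_{\alpha-1}=-\tfrac12(\kappa_{\alpha+1}-\kappa_{\alpha-1})\,(\kappa_\alpha,1).\tag{7}$$
The corresponding height is $h-t_i\bigl(\tfrac12(1+\kappa_\alpha\kappa_{\alpha+1})+O(\lambda)\bigr)$. For small $\lambda$ these heights are distinct and less than $h$, which proves (a).

For (b), apply (6) again, in the original coordinates. The vector $v'$ has one of the arguments in the table, and $-v$ has argument $225^\circ$. If $i'=i$ and $q$ has type IV, then by (7) the vector $v'-v$ is parallel to $u_i$ up to $O(\rho)$, so it has argument $45^\circ$ or $225^\circ$. If $i'=i$ and $q$ has another type, then
$$\|v'\|=O(1/\|u_i-u_1\|),\qquad \|v\|\ge2/\|u_i-u_1\|^2.$$
Thus $\|v'\|=O(\rho)\|v\|$, and $v'-v$ has argument $225^\circ$ up to $O(\rho)$. All these differ from $315^\circ$ by at least $45^\circ-O(\rho)$, so (b) holds for small $\lambda$.

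Only finitely many conditions have been placed on $\lambda$. Fixing it completes the induction. ∎

## 5. The worst case

**Theorem 5.1.** *Let the domain be the unit square, and let $0<\varepsilon\le K/128$.*

(a) *There is a polynomial $f$, with $\|\nabla f\|\le3K/4$ on the square, such that every run of the list procedure from a corner or the centre makes at least*
$$2^{2^{(K/\varepsilon)^2/180}}$$
*evaluations before it stops or finds a value of at least $\phi-\varepsilon$.*

(b) *For every admissible $f$ and every starting point, every run stops after at most $2^{2^{4(K/\varepsilon)^2}}$ evaluations.*

**Proof.** Work first in the setting of Section 4. We have $m_9=9$. By (5), a straight gate increases $m_k$, and a bend gives $m_k/4\ge(m_{k-1}/4)^2$ when $m_{k-1}\ge4$. Thus (3) gives $m_{T-1}\ge2^{2^{n^2/4}}$. Since $g_{T-1}>h_T$, every point of $A_{T-1}$ is evaluated before time $T$.

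Let $S$ be the finite set of all points evaluated before time $T$ in some run. The values on $S$ are at most $\tau_1<0.01$. Extend them by McShane's formula [6],
$$\tilde f(x)=\min_{p\in S}\{f(p)+0.74\,\|x-p\|\}.$$
At $x=e_T$, a term from $G$, from a centre or from a disc not about a gate is at least $0.74$. A term from $D_1,\dots,D_{T-1}$ is at least $1-\sqrt2+0.74\sqrt2-O(\rho)>0.62$. Hence $\tilde f(e_T)>0.62$.

Mollify $\tilde f$, approximate the result in $C^1$ on the square by a polynomial, and remove the errors on the finite set $S$ by polynomial interpolation. With close enough approximations, we obtain a polynomial that agrees with $f$ on $S$, has gradient of norm at most $3/4$, and exceeds $0.61$ at $e_T$. The runs up to time $T$ are unchanged, and every value found in them is more than $0.6$ below the maximum. A tolerance smaller than $0.6$ does not change these runs either.

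Pass to the unit square by replacing $f(x)$ with $Kf(2nx)/(2n)$. For any tolerance up to $0.3K/n$, the first $2^{2^{n^2/4}}$ values are then more than $0.3K/n$ below the maximum. Choose the power of two $n$ with $n\le0.3K/\varepsilon<2n$. Then $n\ge32$ and $n^2/4>(K/\varepsilon)^2/180$, which proves (a).

For (b), divide the square into subsquares of diameter less than $\varepsilon/K$ to obtain
$$\nu\le(1+\sqrt2K/\varepsilon)^2\le2.03\,(K/\varepsilon)^2.$$
Theorem 2.1 bounds the number of evaluations by $4^{3^\nu}\le2^{2^{4(K/\varepsilon)^2}}$. ∎

For large $J$, take instead the least power of two $n$ with $2^{2^{n^2/4}}\ge J$. The same construction shows that, for small tolerances, the worst estimate error after $J$ evaluations is at least $0.075\,K/\sqrt{\log_2\log_2J}$.

## 6. A numerical example

Take $K=1$, $n=32$ and $\varepsilon=0.3/32$. A grid of $76^2=5776$ points finds the maximum to within $\varepsilon$. The procedure with buried entries discarded stops within $151^2=22801$ evaluations, by Theorem 2.1.

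The printed procedure, on the function constructed above, makes at least $m_k$ evaluations near gate $k$. The following values come from (5), not from a computer run.

| $k$ | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|
| $m_k$ | 9 | 29 | 30 | 407 | 408 | 82622 | 82623 | 3413156132 |

The total exceeds $2^{2^{256}}$.

The example depends on $\varepsilon$ and requires exact arithmetic. It says nothing about typical functions, or about the program used in [7], which we have not seen. We have not proved a matching lower bound for $N\ge3$ or for other starting points. The construction also uses intersections that are not relative maxima, which the printed procedure stores. We leave open the worst case of a variant that stores only relative maxima but still keeps the buried ones.

## References

[1] F. Bachoc, T. Cesari and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates", arXiv:2102.01977 (2021).

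[2] C. Bouttier, T. Cesari, M. Ducoffe and S. Gerchinovitz, "Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization", arXiv:2002.02390 (2020).

[3] L.J. Guibas, D.E. Knuth and M. Sharir, "Randomized incremental construction of Delaunay and Voronoi diagrams", *Algorithmica* 7 (1992) 381–413.

[4] P. Hansen, B. Jaumard and S.-H. Lu, "On the number of iterations of Piyavskii's global optimization algorithm", *Mathematics of Operations Research* 16 (1991) 334–350.

[5] B. Jaumard, T. Herrmann and H. Ribault, "An on-line cone intersection algorithm for global optimization of multivariate Lipschitz functions", Les Cahiers du GERAD G-95-07 (1995).

[6] E.J. McShane, "Extension of range of functions", *Bulletin of the American Mathematical Society* 40 (1934) 837–842.

[7] R.H. Mladineo, "An algorithm for finding the global maximum of a multimodal, multivariate function", *Mathematical Programming* 34 (1986) 188–200.

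[8] R.H. Mladineo, "Convergence rates of a global optimization algorithm", *Mathematical Programming* 54 (1992) 223–232.

[9] S.A. Pijavskii, "An algorithm for finding the absolute extremum of a function", *USSR Computational Mathematics and Mathematical Physics* 12 (1972) 57–67.

[10] L. Pronzato and A. Zhigljavsky, "Quasi-uniform designs with optimal and near-optimal uniformity constant", arXiv:2112.10401 (2021).

[11] B. Shubert, "A sequential method seeking the global maximum of a function", *SIAM Journal on Numerical Analysis* 9 (1972) 379–388.
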